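\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the Stability of a Second-Order Scheme for One-Side Space Fractional
Diffusion Equations with Non-Smooth Variable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Crank--Nicolson weighted-and-shifted Gr\"unwald scheme for one-side
space fractional diffusion equations on a box, with time-independent coefficients
bounded between two positive constants. Its known stability theory in two dimensions
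requires separable coefficients, or convexity or concavity together with a restriction
on the oscillation. We prove stability in the discrete $L^2$ norm in two much wider
settings. The first covers all continuous coefficients on the closed box, in every
dimension and for all orders in $(1,2)$, provided that the time step is below a
constant independent of the spatial grid. The second covers arbitrary, possibly
discontinuous, coefficients and all step-sizes in two dimensions, provided that both
orders are at least $(\sqrt{17}-1)/2\approx1.562$. In both settings the scheme is
second-order convergent for sufficiently smooth solutions, and the mean-coefficient
Toeplitz preconditioner gives a condition number and a GMRES convergence rate bounded
independently of the step-sizes. Some restriction is necessary: if both orders are at
most $1.455$, the two-dimensional scheme can be unstable for coefficients that are
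smooth except at one boundary point.

\medskip\noindent
\textbf{Keywords:} one-side space fractional diffusion equation; non-smooth
coefficients; stability and convergence; resolvent estimate; preconditioner.

\noindent\textbf{MSC:} 26A33, 35R11, 65F08, 65M06, 65M12.
\end{abstract}

\section{Introduction}

Let $\Omega=\prod_{k=1}^m(x_{L,k},x_{R,k})$. This paper concerns the one-side space
fractional diffusion equation (OSFDE)
\begin{equation}\label{pde}
\begin{aligned}
&\partial_tu(x,t)=\sum_{k=1}^m a_k(x)\,D_k^{\alpha_k}u(x,t)+f(x,t),
&&x\in\Omega,\ t\in(0,T],\\
&u(x,t)=0\ \text{ for }x\in\partial\Omega,\qquad u(x,0)=u_0(x).
\end{aligned}
\end{equation}
Here $\alpha_k\in(1,2)$, and $D_k^{\alpha_k}$ is the left Riemann--Liouville derivative
in $x_k$, which for a function of one variable is
\[
D^\alpha v(x)=\frac1{\Gamma(2-\alpha)}\frac{d^2}{dx^2}
\int_{x_L}^x\frac{v(\xi)}{(x-\xi)^{\alpha-1}}\,d\xi .
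\]
Throughout we assume that, for some $\kappa\ge1$,
\begin{equation}\label{ell}
\kappa^{-1}\le a_k(x)\le\kappa,\qquad x\in\bar\Omega,\quad 1\le k\le m.
\end{equation}

A standard second-order discretization of \eqref{pde} combines the Crank--Nicolson
method with the weighted-and-shifted Gr\"unwald difference (WSGD) formula of Tian, Zhou
and Deng \cite{TZD}, who proved stability for constant coefficients. Vong and Lyu
\cite{VL} treated two-sided equations with variable coefficients under conditions of
convexity or concavity and limited oscillation. More is known for the symmetric Riesz
derivative. Lin, Ng and Sun proved stability for variable coefficients in \cite{LNS18}
and for non-separable coefficients in \cite{LNS19}. Lin and Ng \cite{LN} obtained a
mesh-independent GMRES rate for a $\tau$-matrix preconditioner when each coefficient is
Lipschitz continuous in its own direction. For preconditioning of the first-order
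shifted Gr\"unwald discretization of the one-side equation, see \cite{KIKST}.

The closest work is that of Lin, Lyu, Ng, Sun and Vong \cite{LLNSV}, on the same scheme
and preconditioner as ours. For $m=1$ they prove stability under \eqref{ell} alone. For
$m=2$ they prove it whenever the discrete operator is dissipative in a uniformly
equivalent inner product, and they find such an inner product in two cases. In the first,
the coefficients are separable. In the second, the coefficients, or their quotient, are
convex or concave along the relevant coordinate lines, and on each line the ratio of
minimum to maximum must be at least $1-|\cos(\alpha_k\pi/2)|/\sqrt2$. This number tends
to $1$ as $\alpha_k\to1$. Their condition number bounds need hypotheses of the second
kind even for $m=1$, and for $m=2$ they also need $a_1$ and $a_2$ to be proportional.

Put $\alpha_*=(\sqrt{17}-1)/2$. Under \eqref{ell} we prove the following.
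\begin{enumerate}
\item For every $m$, all orders, and all $a_k\in C(\bar\Omega)$, the scheme is stable
for time steps below a constant independent of the spatial grid. Several classes of
discontinuous coefficients are also covered. For example, if $m=2$ it suffices that each
$a_k$ is continuous in $x_k$, uniformly in the other variable.
\item For $m=2$ and $\alpha_1,\alpha_2\ge\alpha_*$, the scheme is stable for
\emph{arbitrary} coefficients and all step-sizes, with a constant depending only on
$\alpha_1$, $\alpha_2$ and $\kappa$.
\item For $m=2$ and $\alpha_1,\alpha_2\le1.455$, the scheme is unstable for some
coefficients that are smooth on $\bar\Omega$ minus one corner.
\end{enumerate}
In settings 1 and 2 we deduce second-order convergence under the consistency assumption
used in \cite{LLNSV}, and a uniform condition number bound for the Toeplitz
preconditioner. For the coefficients named explicitly in 1 and 2 we also prove a uniform
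linear rate for GMRES. The stability result of \cite{LLNSV} admits certain coefficients
that vanish somewhere, and we do not treat those.

We replace dissipativity by a resolvent estimate that controls each directional
difference separately. Several ingredients are classical: freezing of coefficients (see
\cite{BC} for related nonlocal operators), Sz.-Nagy's dilation combined with de Simon's
Plancherel argument \cite{dS}, the Bernstein--Talenti multiplier for planar elliptic
equations \cite{Ta}, and the passage from resolvent bounds to stability of rational
time-stepping \cite{CLPT}. The main new step is Lemma \ref{key}, which yields the
resolvent estimate with no regularity of the coefficients.

Section 2 collects one-dimensional estimates. Section 3 proves stability, convergence and
the preconditioning bounds in two and more dimensions. Section 4 constructs the unstable
example, and Section 5 concludes.

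\section{The Discrete One-Dimensional OSFDE}

Fix $\alpha\in(1,2)$ and $h>0$. The WSGD weights \cite{TZD} are defined by
\[
\sum_{k\ge0}w_kz^k=(1-z)^\alpha\Big(\frac\alpha2+\frac{2-\alpha}2z\Big).
\]
Set $q_l=h^{-\alpha}w_{l+1}$ for $l\ge-1$, and $q_l=0$ for $l<-1$. On a lattice
$\{x_i\}_{i\in\mathbb Z}$ of spacing $h$, the approximation of $-D^\alpha$ is
\[
(\cB v)_i=-\sum_lq_lv_{i-l}.
\]
Vectors in $\mathbb C^M$ are always extended by zero, and $B$ denotes the resulting
$M\times M$ Toeplitz section of $\cB$. In the notation of \cite{LLNSV},
$B=-h^{-\alpha}G_\alpha$.

\medskip\noindent\emph{General notation.}
\begin{itemize}
\item $(\cdot,\cdot)$ and $\|\cdot\|$ are the discrete $L^2$ inner product and norm.
Functions act on grid vectors by pointwise multiplication, and
$\langle t\rangle=(1+t^2)^{1/2}$.
\item Positive constants $c$, $C$ never depend on the step-sizes or on the number of
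nodes. In this section $h>0$ and $M\ge1$ are arbitrary and unrelated.
\item For $\theta<\pi/2$, a matrix $X$ is called $\theta$-sectorial in a given inner
product if $(Xv,v)\ne0$ and $|\arg(Xv,v)|\le\theta$ for all $v\neq0$.
\end{itemize}

\subsection{Estimates on the WSGD matrix}

For $k\ge2$ the $k$th Taylor coefficient of $(1-z)^\alpha$ is positive and comparable to
$k^{-1-\alpha}$. The generating function of $\{w_k\}$ and its derivative vanish at $z=1$.
Hence
\begin{equation}\label{q}
\sum_lq_l=\sum_llq_l=0,\qquad |q_l|\le\frac{Ch^{-\alpha}}{|l|^{1+\alpha}}\ \ (l\ne0),
\qquad q_l\ge\frac{ch^{-\alpha}}{l^{1+\alpha}}\ \ (l\ge2).
\end{equation}
Since $w_0=\alpha/2$ and $w_2=\alpha(\alpha^2+\alpha-4)/4$, we also have
\begin{equation}\label{mono}
q_l\ge0\quad\text{for all }l\ne0,\qquad\text{if }\alpha\ge\alpha_* .
\end{equation}
Splitting the sum at $|l|h=1$ shows that, for each fixed $p\in[0,\alpha)$,
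\begin{equation}\label{sum}
\sum_{l\ne0}h^{-\alpha}|l|^{-1-\alpha}\min\{|lh|^2,|lh|^p\}\le C
\qquad\text{for all }h>0.
\end{equation}

The operator $\cB$ multiplies the sequence $(e^{-\ii j\xi})_j$ by
$h^{-\alpha}b_\alpha(\xi)$, where $b_\alpha(-\xi)=\overline{b_\alpha(\xi)}$ and
\begin{equation}\label{symb}
b_\alpha(\xi)=\Big(2\sin\frac\xi2\Big)^\alpha e^{\ii(2-\alpha)(\pi-\xi)/2}
\Big(\frac\alpha2+\frac{2-\alpha}2e^{\ii\xi}\Big),\qquad0\le\xi\le\pi .
\end{equation}
For $0<|\xi|\le\pi$ we have
\begin{equation}\label{sector}
|\arg b_\alpha(\xi)|\le\theta_\alpha:=\frac{(2-\alpha)\pi}2,\qquad
|b_\alpha(\xi)|\ge c|\xi|^\alpha .
\end{equation}
The first inequality is \cite[Theorem 3.1]{VL}. The second holds because the last factor
in \eqref{symb} has modulus at least $\alpha-1$.

\begin{lemma}\label{form}
The matrix $B$ is $\theta_\alpha$-sectorial, and
\[
c(Mh)^{-\alpha}\|v\|^2\le[v]^2:=\sum_{l\ne0}h^{-\alpha}|l|^{-1-\alpha}
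\|v_{\cdot-l}-v\|^2\le C\Re(Bv,v),
\]
where the norms are taken over the whole lattice.
\end{lemma}

\begin{proof}
With $\hat v(\xi)=\sum_jv_je^{\ii j\xi}$, we have
$(Bv,v)=\frac h{2\pi}\int_{-\pi}^\pi h^{-\alpha}b_\alpha|\hat v|^2d\xi$. Thus
\eqref{sector} gives sectoriality. It also gives the upper bound, by Parseval's identity
and $\sum_{l\neq0}|l|^{-1-\alpha}|e^{\ii l\xi}-1|^2\le C|\xi|^\alpha$. For the lower
bound, keep the terms with $l\ge M$, for which $\|v_{\cdot-l}-v\|^2=2\|v\|^2$.
\end{proof}

\begin{lemma}\label{comm}
Let $1\le p<\alpha$, $r>0$, $z\in\mathbb R$ and $\phi(x)=\langle(x-z)/r\rangle^{-p}$.
Then
\begin{enumerate}
\item[(i)] $|\cB(1/\phi)|\le C/\phi$ on the whole lattice;
\item[(ii)] for every $\epsilon>0$,
$\|B(\phi v)-\phi Bv\|\le\epsilon\|\phi Bv\|+C_\epsilon\|\phi v\|$.
\end{enumerate}
The constants depend on $\alpha$, $p$ and $r$, but not on $z$.
\end{lemma}

\begin{proof}
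Let $W=1/\phi$. Then $|W'|+|W''|\le CW$ and $W(x-y)\le C\langle y\rangle^pW(x)$. Put
$\gamma_i=W'(x_i)/W(x_i)$, so that $|\gamma_i|\le C$. Using Taylor's formula for
$|lh|\le1$ and $p\ge1$ for $|lh|>1$, we can write
\[
\frac{W(x_{i-l})}{W(x_i)}=1-\gamma_ilh+\sigma_{il},\qquad
|\sigma_{il}|\le C\min\{|lh|^2,|lh|^p\}.
\]
By \eqref{q}, $(\cB W)_i/W(x_i)=-\sum_lq_l\sigma_{il}$, so (i) follows from \eqref{sum}.

For (ii), put $y=\phi v$. Since $\sum_llq_l=0$,
\[
(By-\phi Bv)_i=\sum_lq_l\sigma_{il}y_{i-l}-\gamma_i\sum_lq_l\,lh\,(y_{i-l}-y_i).
\]
By \eqref{sum}, the first sum and the part $|lh|>1$ of the second have norm at most
$C\|y\|$. By the Cauchy--Schwarz inequality in $l$ and \eqref{sum}, the remaining part has
norm at most $C[y]$. Lemma \ref{form} therefore gives
\[
\|By-\phi Bv\|\le C\|y\|+C\|y\|^{1/2}\|By\|^{1/2}.
\]
Now use Young's inequality and $\|By\|\le\|\phi Bv\|+\|By-\phi Bv\|$.
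\end{proof}

\begin{lemma}\label{sub}
Let $\alpha\ge\alpha_*$ and $r>0$. There is a function $\psi:h\mathbb Z\to[0,1]$,
supported in $[-r,r]$, with $\psi(0)=1$ and $\cB\psi\le Cr^{-\alpha}\psi$.
\end{lemma}

\begin{proof}
After rescaling $h$ we may take $r=1$. If $h>1/10$, the indicator of $\{0\}$ works, by
\eqref{mono}. Let $h\le1/10$ and $\psi(x)=(1-x^2)_+^2$. This function has a bounded
Lipschitz derivative and is convex on $(-\infty,-0.6]$ and on $[0.6,\infty)$. By \eqref{q},
\[
-\cB\psi(x)=\sum_{l\ge-1,\ l\ne0}q_l\Delta_l,\qquad
\Delta_l=\psi(x-lh)-\psi(x)+lh\psi'(x).
\]
Hence $|\cB\psi|\le C$, by \eqref{sum} with $p=1$. If $x\le-0.7$ or $x\ge1$, then every
$\Delta_l\ge0$, so $\cB\psi(x)\le0$.

Let $0.9\le x\le1$. For $lh\le0.3$, convexity gives $\Delta_l\ge0$. For $lh>0.3$, we have
$\Delta_l\ge\psi(x-lh)-C(1-x)lh$. There are at least $c/h$ indices with $1/2\le lh\le1$,
and for them $\psi(x-lh)\ge9/16$ and $q_l\ge ch$. Thus $-\cB\psi(x)\ge c-C(1-x)$.

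Consequently $\cB\psi\le0$ outside a fixed compact subinterval of $(-1,1)$. On that
subinterval $\psi\ge c$ and $\cB\psi\le C$.
\end{proof}

\subsection{Resolvent estimates and stability}

The next two lemmas are finite-dimensional forms of known results; see \cite{dS} for the
idea of the first and \cite{CLPT,NZ} for the second. We include proofs to show that the
constants do not depend on the dimension.

\begin{lemma}\label{sep}
Let $X$ and $Y$ be $\theta$-sectorial.
\begin{enumerate}
\item[(i)] If $\Re\lambda\ge0$, then $|\lambda|\,\|v\|\le\sec\theta\,\|(\lambda+X)v\|$.
\item[(ii)] If $X$ commutes with $Y$ and $Y^*$, then
$\|Xv\|\le(1+\sec\theta)\|(X+Y)v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The distance from $-\lambda$ to the sector $|\arg\zeta|\le\theta$ is at least
$|\lambda|\cos\theta$. Hence $|((\lambda+X)v,v)|\ge|\lambda|\cos\theta\,\|v\|^2$, which
gives (i).

For (ii), define $(Jv)(t)=(Y+Y^*)^{1/2}e^{-tY}v$. Since
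$\frac d{dt}\|e^{-tY}v\|^2=-\|(Jv)(t)\|^2$ and $e^{-tY}\to0$, the map $J$ is an isometry
into vector-valued $L^2(0,\infty)$. If $g=(X+Y)v$, then
$v=\int_0^\infty e^{-sX}e^{-sY}g\,ds$, and the commutation hypothesis gives
\[
(JXv)(t)=\int_0^\infty Xe^{-sX}(Jg)(t+s)\,ds,\qquad t>0.
\]
Extend $Jg$ by zero to $t<0$. The right side is then a convolution with Fourier multiplier
$X(X-\ii\xi)^{-1}$, whose norm is at most $1+\sec\theta$ by (i). Plancherel's theorem
completes the proof.
\end{proof}

\begin{lemma}\label{cn}
Let $L$ be a matrix and $\omega\ge0$, and suppose that
$|\lambda|\,\|v\|\le K\|(\lambda+L)v\|$ for all $v$ whenever $\Re\lambda\ge\omega$. If
$\tau>0$ and $\omega\tau\le1$, then $A=I+\frac\tau2L$ is invertible, $\|A^{-1}\|\le K$, and
$S=A^{-1}(I-\frac\tau2L)$ satisfies
\[
\|S^n\|\le e^6(1+2K)^2e^{2\omega n\tau},\qquad n\ge0 .
\]
\end{lemma}

\begin{proof}
Taking $\lambda=2/\tau$ gives the claims on $A$. Let $\varrho=\exp(2\omega\tau+\frac1{n+1})$.
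For $|\zeta|\ge\varrho$, put $\lambda=\frac2\tau\frac{\zeta-1}{\zeta+1}$. Then
\[
\Re\lambda\ge\frac2\tau\,\frac{\varrho-1}{\varrho+1}>\frac2\tau\tanh(\omega\tau)\ge\omega .
\]
Since $\zeta-S=(\zeta+1)(\frac2\tau+L)^{-1}(\lambda+L)$, the matrix $\zeta-S$ is
invertible, and
\[
\|(\zeta-S)^{-1}\|=\frac{\|I+(\frac2\tau-\lambda)(\lambda+L)^{-1}\|}{|\zeta+1|}
\le\frac{1+K}{|\zeta+1|}+\frac K{|\zeta-1|}.
\]
The mean of $|\zeta\pm1|^{-2}$ over $|\zeta|=\varrho$ is $(\varrho^2-1)^{-1}\le n+1$. The
formula
\[
(n+1)S^n=\frac1{2\pi\ii}\oint_{|\zeta|=\varrho}\zeta^{n+1}(\zeta-S)^{-2}d\zeta
\]
now gives $\|S^n\|\le(1+2K)^2\varrho^{n+2}$, and $\varrho^{n+2}\le e^6e^{2\omega n\tau}$.
\end{proof}

\section{Extension to Two- and Higher-Dimensional OSFDE}

Let $h_k=(x_{R,k}-x_{L,k})/(M_k+1)$, $\tau=T/N$ and $t_n=n\tau$, and let $\Lambda$ be the
set of interior grid points. Denote by $B_k$ the matrix $B$ with parameters
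$\alpha_k,h_k,M_k$, acting along each grid line in direction $k$. With
$L=\sum_{k=1}^ma_kB_k$, the scheme for \eqref{pde} is
\begin{equation}\label{scheme}
\frac{u^n-u^{n-1}}\tau+L\,\frac{u^n+u^{n-1}}2=f^{n-\frac12},\qquad1\le n\le N,
\end{equation}
where $u^0$ and $f^{n-\frac12}$ are the restrictions of $u_0$ and
$f(\cdot,t_n-\tau/2)$ to $\Lambda$. For $m=1,2$ this is the scheme of \cite{LLNSV}. The
norm is $\|v\|^2=h_1\cdots h_m\sum_{x\in\Lambda}|v(x)|^2$.

\subsection{Stability and convergence}

In addition to \eqref{ell}, we assume one of the following.
\begin{description}
\item[Case 1.] The dimension and the orders are arbitrary. There are $\kappa_1\ge1$ and a
bounded nondecreasing function $\varpi\geq0$ with $\varpi(0+)=0$ having this property: for
every $z\in\bar\Omega$ there are functions $\rho^z(x)$ and $p_k^z(x_k)$, with values in
$[\kappa_1^{-1},\kappa_1]$, such that
\begin{equation}\label{H}
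|a_k(x)-\rho^z(x)p_k^z(x_k)|\le\varpi(|x-z|),\qquad x\in\Omega,\quad1\le k\le m.
\end{equation}
\item[Case 2.] $m=2$ and $\alpha_1,\alpha_2\in[\alpha_*,2)$. The coefficients are
arbitrary.
\end{description}
No regularity of $\rho^z$ or $p_k^z$ is required in Case 1.

\begin{proposition}\label{examples}
Under \eqref{ell}, each of the following conditions implies Case 1.
\begin{enumerate}
\item[(i)] All $a_k$ belong to $C(\bar\Omega)$.
\item[(ii)] $m=2$, and each $a_k$ has a modulus of continuity in $x_k$ that is independent
of the other variable.
\item[(iii)] $a_k(x)=\rho(x)p_k(x_k)g_k(x)$, where $0<g_k\in C(\bar\Omega)$ and the
functions $\rho$, $p_k$ are bounded between positive constants.
\end{enumerate}
\end{proposition}

\begin{proof}
For (iii), take $\rho^z=\rho$ and $p_k^z=g_k(z)p_k$. Condition (i) is the special case
$\rho=p_k=1$. For (ii), take
\[
\rho^z(x)=a_1(z_1,x_2)\,a_2(x_1,z_2),\qquad p_1^z(x_1)=\frac1{a_2(x_1,z_2)},\qquad
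p_2^z(x_2)=\frac1{a_1(z_1,x_2)} .
\]
Then $\rho^zp_1^z=a_1(z_1,x_2)$ and $\rho^zp_2^z=a_2(x_1,z_2)$.
\end{proof}

Condition (iii) includes all one-dimensional coefficients. It also includes separable
coefficients $a_1=\tilde d(x_1)\hat d(x_2)$ and $a_2=\tilde e(x_1)\hat e(x_2)$, with
$\rho=\tilde e\hat d$, $p_1=\tilde d/\tilde e$ and $p_2=\hat e/\hat d$.

\begin{theorem}\label{main}
Assume \eqref{ell} and either Case 1 or Case 2. There are constants $K$, $C$ and
$\omega\ge0$ such that, on every grid and for every $v$,
\begin{equation}\label{res}
|\lambda|\,\|v\|+\sum_{k=1}^m\|B_kv\|\le K\|(\lambda+L)v\|,\qquad\Re\lambda\ge\omega .
\end{equation}
If $\omega\tau\le1$, the scheme \eqref{scheme} is uniquely solvable and
\begin{equation}\label{stab}
\|u^n\|\le Ce^{2\omega t_n}\Big(\|u^0\|+\tau\sum_{j=1}^n\|f^{j-\frac12}\|\Big),
\qquad1\le n\le N.
\end{equation}
In Case 1 the constants depend only on $m$, the orders, $\kappa_1$ and $\varpi$. In Case 2
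one can take $\omega=0$, and $K$, $C$ depend only on $\alpha_1$, $\alpha_2$ and $\kappa$.
\end{theorem}

Let $R^{n-\frac12}$ be the residual obtained by inserting the exact solution in
\eqref{scheme}. As in \cite{LLNSV}, the error estimate assumes that $u$ is smooth enough for
\begin{equation}\label{cons}
\|R^{n-\frac12}\|\le c_1\Big(\tau^2+\sum_kh_k^2\Big),\qquad1\le n\le N.
\end{equation}
By Taylor's formula, \eqref{cons} holds if $\partial_t^3u$ and
$\partial_t^2D_k^{\alpha_k}u$ are bounded and the WSGD error for $u$ in direction $k$ is
uniformly $O(h_k^2)$; see \cite{TZD} for sufficient conditions. No derivative of $a_k$ is
involved.

\begin{theorem}\label{conv}
Under the assumptions of Theorem \ref{main}, let $\omega\tau\le1$ and suppose that
\eqref{cons} holds. Then
\[
\|u(\cdot,t_n)-u^n\|\le Cc_1t_ne^{2\omega t_n}\Big(\tau^2+\sum_kh_k^2\Big),
\qquad0\le n\le N.
\]
\end{theorem}

Given \eqref{res}, Lemma \ref{cn} yields solvability, and it yields \eqref{stab} through
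the formula
\[
u^n=S^nu^0+\tau\sum_{j=1}^nS^{n-j}A^{-1}f^{j-\frac12}.
\]
Theorem \ref{conv} is \eqref{stab} applied to the error, which solves \eqref{scheme} with
zero initial value and right side $R^{n-\frac12}$. It remains to prove \eqref{res} in the
two cases.

\medskip\noindent$\bullet$ \textbf{Case 1.} We start with coefficients for which
\eqref{H} holds without error.

\begin{lemma}\label{frozen}
Let $L_0=\rho(x)\sum_kp_k(x_k)B_k$, where $\rho$ and $p_k$ take values in
$[\kappa_1^{-1},\kappa_1]$. Then $L_0$ satisfies \eqref{res} with $\omega=0$ and a constant
depending only on $m$, the orders and $\kappa_1$.
\end{lemma}

\begin{proof}
Let $\theta=\max_k\theta_{\alpha_k}$, $X_k=p_kB_k$ and $\nu(x)=\prod_jp_j(x_j)^{-1}$. The
function $\nu p_k$ is constant along lines in direction $k$. By Lemma \ref{form}, $X_k$ is
therefore $\theta$-sectorial in the inner product with weight $\nu$. It follows that $L_0$
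is $\theta$-sectorial for the weight $\nu/\rho$. Both weighted norms are uniformly
equivalent to $\|\cdot\|$, so Lemma \ref{sep}(i) gives
\[
|\lambda|\,\|v\|+\|L_0v\|\le C\|(\lambda+L_0)v\|,\qquad\Re\lambda\ge0 .
\]
This suffices if $m=1$. For $m\ge2$, the space with weight $\nu$ is a tensor product of
weighted spaces, and $X_k$ acts on the $k$th factor only. Thus $X_k$ commutes with
$Y=\sum_{j\ne k}X_j$ and with its adjoint. Lemma \ref{sep}(ii) gives
$\|B_kv\|\le C\|\sum_jX_jv\|\le C\|L_0v\|$.
\end{proof}

\begin{proof}[Proof of \eqref{res} in Case 1]
For $r>0$ and $z\in r\mathbb Z^m$, let $\phi_z(x)=\prod_k\langle(x_k-z_k)/r\rangle^{-1}$.
The sum $\sum_z\phi_z(x)^2$ lies between two positive constants depending only on $m$. For
$s\geq1$, the terms with $|x-z|>sr$ contribute at most $C/s$. Hence
\[
\eta(r)^2:=\sup_x\sum_z\varpi(|x-z|)^2\phi_z(x)^2\le C\varpi(sr)^2+Cs^{-1}\sup\varpi^2,
\]
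and $\eta(r)\to0$ as $r\to0$.

Let $z'$ be the point of $\bar\Omega$ nearest to $z$. Put $a_k^z=\rho^{z'}p_k^{z'}$ and
$L_z=\sum_ka_k^zB_k$. Since $\Omega$ is convex, $|x-z'|\le|x-z|$ for $x\in\Omega$, so
$|a_k(x)-a_k^z(x)|\le\varpi(|x-z|)$. For $\Re\lambda\ge0$ and $g=(\lambda+L)v$,
\[
(\lambda+L_z)(\phi_zv)=\phi_zg+\sum_k(a_k^z-a_k)\phi_zB_kv
+\sum_ka_k^z\big(B_k(\phi_zv)-\phi_zB_kv\big).
\]
Apply Lemma \ref{frozen} to $\phi_zv$, and Lemma \ref{comm}(ii) with $p=1$ along each grid
line. For every $\epsilon>0$ we obtain
\[
|\lambda|\,\|\phi_zv\|+\sum_k\|\phi_zB_kv\|\le
C\|\phi_zg\|+C\sum_k\big\|(\varpi(|\cdot-z|)+\epsilon)\phi_zB_kv\big\|
+C_{r,\epsilon}\|\phi_zv\| ,
\]
where $C$ is independent of $r$ and $\epsilon$. Squaring and summing over $z$ gives
\[
|\lambda|\,\|v\|+\sum_k\|B_kv\|\le C_1\|g\|+C_1(\eta(r)+\epsilon)\sum_k\|B_kv\|
+C'_{r,\epsilon}\|v\|,
\]
again with $C_1$ independent of $r$ and $\epsilon$. Fix these parameters so that
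$C_1(\eta(r)+\epsilon)\le1/2$. Then \eqref{res} holds with $K=2C_1$ and
$\omega=2C'_{r,\epsilon}$.
\end{proof}

\medskip\noindent$\bullet$ \textbf{Case 2.} In order to rescale, we now allow $\Lambda$ to
be any finite rectangle in any lattice $h_1\mathbb Z\times h_2\mathbb Z$, with
$h_1,h_2\in(0,\infty)$, and $a_1,a_2$ to be any functions from $\Lambda$ to
$[\kappa^{-1},\kappa]$. Constants depend only on $\alpha_1$, $\alpha_2$ and $\kappa$ unless
a subscript indicates otherwise. Multiplying the norm by a scalar does not affect
\eqref{res}, so until the end of this subsection we use
\[
\|v\|^2=\mu_1\mu_2\sum_x|v(x)|^2,\qquad\mu_k=\min\{h_k,1\},
\]
and the corresponding inner product. With this normalization,
\begin{equation}\label{lat}
\mu_k\sum_{t\in h_k\mathbb Z}\langle t\rangle^{-3/2}\le C\qquad\text{for all }h_k>0 .
\end{equation}
By \eqref{q} and \eqref{mono}, $L$ has nonpositive off-diagonal entries and nonnegative row
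sums. Thus, for $t\geq0$, the matrix $e^{-tL}$ has nonnegative entries and row sums at most
one. The principal submatrix $L_Q$ on a subrectangle $Q$ is again a matrix of the class
under consideration. Write $\cN(v)=\|v\|+\|B_1v\|+\|B_2v\|$.

\begin{lemma}\label{elliptic}
For every $v$ on $\Lambda$, extended by zero, and all lattice points $x,x'$,
\begin{gather}
\|B_1v\|+\|B_2v\|\le C\|Lv\|,\label{bern}\\
|v(x)|\le C\cN(v),\qquad|v(x)-v(x')|\le C|x-x'|^{1/4}\cN(v).\label{hold}
\end{gather}
\end{lemma}

\begin{proof}
Let $\beta_k=h_k^{-\alpha_k}b_{\alpha_k}(\xi_k)$ and $s\in\{0,1\}$. The matrix
$(s+B_2)^*(s+B_1)$ is a Kronecker product of two Toeplitz matrices. Therefore
\[
\big((s+B_1)v,(s+B_2)v\big)=\frac{\mu_1\mu_2}{4\pi^2}\int_{[-\pi,\pi]^2}
(s+\beta_1)\overline{(s+\beta_2)}\,|\hat v(\xi)|^2d\xi ,
\]
where $\hat v(\xi)=\sum_jv_je^{\ii j\cdot\xi}$. Since $\alpha_k>3/2$, the argument of the
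integrand has modulus at most $\theta_{\alpha_1}+\theta_{\alpha_2}<\pi/2$.

Taking $s=0$ gives $\Re(B_1v,B_2v)\ge0$. Hence
\[
\Re\big(Lv,\,a_2^{-1}B_1v+a_1^{-1}B_2v\big)\ge\kappa^{-2}\big(\|B_1v\|^2+\|B_2v\|^2\big),
\]
which proves \eqref{bern}.

Taking $s=1$ and using \eqref{sector} gives
\[
\mu_1\mu_2\int_{[-\pi,\pi]^2}\prod_{k=1}^2\big(1+|\xi_k/h_k|^{\alpha_k}\big)
|\hat v|^2d\xi\le C\cN(v)^2 .
\]
Also, because $\alpha_k>3/2$,
\[
\int_{-\pi}^\pi\frac{1+|\xi/h_k|^{1/2}}{1+|\xi/h_k|^{\alpha_k}}\,d\xi\le C\mu_k .
\]
If $j,j'$ are the indices of $x,x'$, then
$|e^{-\ii j\cdot\xi}-e^{-\ii j'\cdot\xi}|\le2|x-x'|^{1/4}\sum_k|\xi_k/h_k|^{1/4}$. Fourier
inversion and the Cauchy--Schwarz inequality now give both bounds in \eqref{hold}.
\end{proof}

\begin{lemma}\label{box}
Let $0<r\le1$ and $z\in\Lambda$. Suppose that the set $Q$ of lattice points with
$|x-z|_\infty\le r$ is contained in $\Lambda$. Then, for every $g\ge0$ on $Q$,
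\[
(e^{-L_Q}\mathbf1)(z)\ge c_r,\qquad\int_0^1(e^{-tL_Q}g)(z)\,dt\le C_r\|g\| .
\]
\end{lemma}

\begin{proof}
Take $\psi_k$ from Lemma \ref{sub} for direction $k$, and put
$\Psi(x)=\psi_1(x_1-z_1)\psi_2(x_2-z_2)$. Then $L_Q\Psi\le C_r\Psi$, so every entry of
$e^{C_rt}e^{-tL_Q}\Psi$ is nondecreasing in $t$. Hence
$e^{-L_Q}\mathbf1\ge e^{-L_Q}\Psi\ge e^{-C_r}\Psi$, which proves the first bound.

If $Q=\{z\}$, then $\mu_1,\mu_2\ge r$, and the integral is at most $g(z)\le\|g\|/r$.
Otherwise $h_k\le r$ for some $k$, and $Q$ has at most $3r/h_k$ nodes in direction $k$.
Lemma \ref{form} and \eqref{bern}, applied on $Q$, give $\cN(V)\le C\|L_QV\|$ for all $V$
on $Q$. Thus $V=L_Q^{-1}g$ exists, and $\max|V|\le C\|g\|$ by \eqref{hold}. The integral
equals $(V-e^{-L_Q}V)(z)\le2\max|V|$.
\end{proof}

The next lemma rules out approximate eigenvectors near a point where their modulus is
almost maximal. Such a vector would be nearly constant on a small box, and Lemma \ref{box}
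will show that this is incompatible with the time factor $e^{-\lambda t}$. Put
\[
\Phi_\varepsilon(x)=\prod_{k=1}^2(1+\varepsilon|x_k|)^{3/4},\qquad
W_z(x)=\prod_{k=1}^2\langle x_k-z_k\rangle^{3/2}.
\]

\begin{lemma}\label{key}
There are $\varepsilon,\delta\in(0,1]$, depending only on $\alpha_1,\alpha_2,\kappa$, with
the following property. If $|\lambda|=1$, $\Re\lambda\ge0$, $z\in\Lambda$, $v(z)=1$ and
$|v(x)|\le\Phi_\varepsilon(x-z)$ on $\Lambda$, then
\[
\|W_z^{-1}(\lambda+L)v\|\ge\delta .
\]
\end{lemma}

\begin{proof}
Write $W=W_z$, $\phi=1/W$ and $g=(\lambda+L)v$. We may assume $\|\phi g\|\le1$. The number
$\varepsilon\in(0,1]$ is chosen at the end, and no constant before that depends on it.

\emph{Step 1: $v$ is close to $1$ near $z$.} We have
$|\phi v|^2\le C\prod_k\langle x_k-z_k\rangle^{-3/2}$, so $\|\phi v\|\le C$ by \eqref{lat}.
Hence also $\|\phi Lv\|\le C$. Let $E=\sum_k\|B_k(\phi v)-\phi B_kv\|$. Then \eqref{bern}
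gives
\[
\sum_k\|B_k(\phi v)\|+\sum_k\|\phi B_kv\|\le C(1+E).
\]
Lemma \ref{comm}(ii) applies with $p=3/2<\alpha_k$ and gives
$E\le\epsilon\sum_k\|\phi B_kv\|+C_\epsilon$. Fixing $\epsilon$ small, we get
$\cN(\phi v)\le C$. By \eqref{hold}, $|\phi(x)v(x)-1|\le C|x-z|^{1/4}$ on the whole lattice.
Thus there is $r\in(0,1]$, depending only on $\alpha_1,\alpha_2,\kappa$, such that
\begin{equation}\label{near}
|v(x)-1|\le1/6\quad\text{on the set $Q$ of lattice points with }|x-z|_\infty\le r.
\end{equation}
Since $v$ vanishes outside $\Lambda$, it follows that $Q\subset\Lambda$.

\emph{Step 2: a nonnegative supersolution.} By \eqref{mono}, the terms omitted when $\cB$
is replaced by its finite section are nonpositive on $W$. Lemma \ref{comm}(i) therefore
gives $LW\ge-C_2W$ on $\Lambda$. Moreover $L\mathbf1\ge0$ and
$|v|\le\Phi_\varepsilon(\cdot-z)\le1+3\varepsilon W$. Consequently
\[
Z(t)=\mathbf1+3\varepsilon e^{C_2(1-t)}W-\Re(e^{-\lambda t}v),\qquad0\le t\le1,
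\]
is nonnegative on $\Lambda$, and
\[
-Z'+LZ=L\mathbf1+3\varepsilon e^{C_2(1-t)}(C_2W+LW)-\Re(e^{-\lambda t}g)\ge-|g| .
\]
Let $Z_Q$ and $g_Q$ denote restrictions to $Q$. As $Z\ge0$ and the off-diagonal entries of
$L$ are nonpositive, $L_QZ_Q\ge(LZ)|_Q$. Hence
\begin{equation}\label{ode}
\frac d{dt}\big(e^{-tL_Q}Z_Q(t)\big)\le e^{-tL_Q}|g_Q| .
\end{equation}

\emph{Step 3: comparison of $t=0$ and $t=1$.} If $\Re\lambda\ge1/2$, then
$\Re e^{-\lambda}\le e^{-1/2}<2/3$. Otherwise $\sqrt3/2\le|\Im\lambda|\le1$, and
$\Re e^{-\lambda}\le\cos(\sqrt3/2)<2/3$. Together with \eqref{near}, this gives
$Z(1)\ge1/6$ on $Q$. On the other hand, the value of $Z(0)$ at $z$ is
$3\varepsilon e^{C_2}$. Integrate \eqref{ode} over $[0,1]$, evaluate at $z$, and use Lemma
\ref{box}:
\[
\frac{c_r}6\le3\varepsilon e^{C_2}+C_r\|g_Q\|\le3\varepsilon e^{C_2}+C_3\|\phi g\| .
\]
The lemma follows with $\varepsilon=\min\{1,c_re^{-C_2}/36\}$ and
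$\delta=\min\{1,c_r/(12C_3)\}$.
\end{proof}

\begin{proof}[Proof of \eqref{res} in Case 2]
By \eqref{bern}, it suffices to show that $|\lambda|\,\|v\|\le C\|(\lambda+L)v\|$ for
$\Re\lambda\ge0$, $\lambda\ne0$ and $v\ne0$. The matrix $L/|\lambda|$ is the matrix with
the same coefficient values and with steps $|\lambda|^{1/\alpha_k}h_k$. We may therefore
assume $|\lambda|=1$.

Let $g=(\lambda+L)v$, and let $\Phi=\Phi_\varepsilon$ be as in Lemma \ref{key}. Note that
$\Phi(x+x')\le\Phi(x)\Phi(x')$ and $\Phi(x-z)\le CW_z(x)$. Given $y\in\Lambda$, choose
$z\in\Lambda$ to maximize $|v(z)|/\Phi(z-y)$. Then
\[
|v(x)|\le|v(z)|\frac{\Phi(x-y)}{\Phi(z-y)}\le|v(z)|\,\Phi(x-z),\qquad x\in\Lambda .
\]
Lemma \ref{key} applies to $v/v(z)$ and yields
\[
|v(y)|\le\frac{|v(z)|}{\Phi(z-y)}\le\frac{\|W_z^{-1}g\|}{\delta\,\Phi(z-y)}
\le C\Big\|\frac g{\Phi(\cdot-y)}\Big\| .
\]
Square, multiply by $\mu_1\mu_2$, and sum over $y$. Since $\varepsilon$ is fixed,
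\eqref{lat} gives $\mu_1\mu_2\sum_y\Phi(x-y)^{-2}\le C$. Hence $\|v\|\le C\|g\|$.
\end{proof}

This completes the proofs of Theorems \ref{main} and \ref{conv}.

\subsection{The Toeplitz preconditioner}

Each step of \eqref{scheme} is a linear system with matrix $A=I+\frac\tau2L$. The
preconditioner introduced in \cite{LLNSV} is
\[
P=I+\frac\tau2\sum_k\bar a_kB_k,
\]
where $\bar a_k$ is the mean of $a_k$ over $\Lambda$. We refer to that paper for its
implementation when $m\le2$. A bounded condition number does not by itself bound the GMRES
convergence rate for a nonnormal matrix, so we prove the two statements separately.

\begin{theorem}\label{prec}
Assume \eqref{ell}.
\begin{enumerate}
\item[(i)] In Case 1 or Case 2, there is $C$ such that $\|AP^{-1}\|\le C$ and
$\|PA^{-1}\|\le C$ on every grid with $\omega\tau\le1$. In particular,
$\operatorname{cond}(AP^{-1})\le C^2$.
\item[(ii)] Under condition (i) or (ii) of Proposition \ref{examples}, or in Case 2, there
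are $\tau_0>0$, $C$ and $\gamma\in(0,1)$ such that, on every grid with $\tau\le\tau_0$, the
residuals of unrestarted GMRES for $AP^{-1}$ satisfy
$\|\mathbf r_j\|\le C\gamma^j\|\mathbf r_0\|$.
\end{enumerate}
In Case 2 neither part requires a restriction on $\tau$.
\end{theorem}

\begin{proof}
(i) Put $F(v)=\|v\|+\frac\tau2\sum_k\|B_kv\|$. Taking $\lambda=2/\tau$ in \eqref{res} gives
\[
K^{-1}F(v)\le\|Av\|\le\kappa F(v).
\]
Since $\bar a_k\in[\kappa^{-1},\kappa]$, Lemma \ref{frozen} gives bounds of the same form
for $\|Pv\|$.

(ii) Let $X=AP^{-1}$. For $s\ge0$ we have $A+sP=(1+s)A_s$, where $A_s$ is the matrix $A$
for the coefficients $(a_k+s\bar a_k)/(1+s)$. These satisfy the same hypothesis as the
$a_k$, with the same $\kappa$ and the same moduli of continuity. Thus part (i) applies to
$A_s$ and $P$, with constants and a step bound $\tau_0$ independent of $s$. As
$(X+s)^{-1}=(1+s)^{-1}PA_s^{-1}$, there is a constant $G\ge1$ with
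\[
\|X\|\le G,\qquad\|(X+s)^{-1}\|\le G\quad(s\ge0).
\]
Let
\[
\mathcal K=\Big\{\zeta\in\mathbb C:\ |\zeta|\le G+1,\
\operatorname{dist}\big(\zeta,(-\infty,0]\big)\ge\frac1{2G}\Big\}.
\]
By Neumann series, the spectrum of $X$ lies in the interior of $\mathcal K$, and
$\|(\zeta-X)^{-1}\|\le2G$ on $\partial\mathcal K$. The compact set $\mathcal K$ omits $0$
and has connected complement. By Runge's theorem, $1/\zeta$ is a uniform limit of
polynomials on $\mathcal K$. Hence there is a polynomial $\chi$, depending only on $G$,
with $\chi(0)=1$ and $|\chi|\le1/2$ on $\mathcal K$. Cauchy's formula on
$\partial\mathcal K$ gives $\|\chi(X)^n\|\le C2^{-n}$. The minimal residual property then
gives $\|\mathbf r_j\|\le C2^{-\lfloor j/\deg\chi\rfloor}\|\mathbf r_0\|$.
\end{proof}

\section{An example of instability}

We now show that \eqref{ell} alone does not imply stability when $m=2$. Vong and Lyu
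\cite[Remark 2.1]{VL} observed an unstable eigenvalue for a two-sided WSGD matrix on one
coarse grid. Here the equation is one-sided, its coefficients are fixed, and stability
fails as the step-sizes tend to zero. By \eqref{symb} and \eqref{sector},
\[
\vartheta(\alpha):=\arg b_\alpha\Big(\frac\pi2\Big)
=\frac{(2-\alpha)\pi}4+\arctan\frac{2-\alpha}\alpha\in\Big(0,\frac\pi2\Big).
\]
This function is decreasing, and $\vartheta(1.455)>0.786>\pi/4$.

\begin{theorem}\label{unstable}
Let $\Omega=(0,1)^2$ and $\vartheta(\alpha_1)+\vartheta(\alpha_2)>\pi/2$, which holds in
particular if $\alpha_1,\alpha_2\le1.455$. There are coefficients
$a_1,a_2\in C^\infty(\bar\Omega\setminus\{(0,0)\})$ satisfying \eqref{ell}, and a sequence
of grids with $\tau,h_1,h_2\to0$, with the following property. There is no constant $K$
such that, on all sufficiently fine grids of the sequence, \eqref{scheme} with $f=0$ is
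uniquely solvable and $\max_{n\le N}\|u^n\|\le K\|u^0\|$ for all $u^0$.
\end{theorem}

\begin{proof}
\emph{Step 1: a growing mode on $\mathbb Z^2$.} Write $\vartheta_k=\vartheta(\alpha_k)$ and
$m_k=|b_{\alpha_k}(\pi/2)|$. Let $\cB_k$ be the operator $\cB$ of order $\alpha_k$ in
direction $k$, with unit step. Choose
$\varphi\in(\pi/2-\vartheta_1,\vartheta_2)\subset(0,\pi/2)$, and put
\[
U_{ij}=\cos\big(\tfrac\pi2(j-i)+\varphi\big).
\]
Then $|U_{ij}|\ge c>0$, and
\[
(\cB_1U)_{ij}=m_1\cos\big(\tfrac\pi2(j-i)+\varphi+\vartheta_1\big),\qquad
(\cB_2U)_{ij}=m_2\cos\big(\tfrac\pi2(j-i)+\varphi-\vartheta_2\big).
\]
The pair $(\cB_1U/U,\ \cB_2U/U)$ therefore equals
\[
\Big(\frac{m_1\cos(\varphi+\vartheta_1)}{\cos\varphi},
\frac{m_2\cos(\varphi-\vartheta_2)}{\cos\varphi}\Big)
\quad\text{or}\quad
\Big(\frac{m_1\sin(\varphi+\vartheta_1)}{\sin\varphi},
\frac{m_2\sin(\varphi-\vartheta_2)}{\sin\varphi}\Big),
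\]
according as $j-i$ is even or odd. The signs are $(-,+)$ in the first pair and $(+,-)$ in
the second. So there are positive functions $d_1,d_2$ on $\mathbb Z^2$, depending only on
the parity of $j-i$, such that
\begin{equation}\label{mode}
d_1\cB_1U+d_2\cB_2U=-U .
\end{equation}

\emph{Step 2: grids and coefficients.} The squares
$\Omega_\ell=[2\cdot4^{-\ell},3\cdot4^{-\ell}]^2$, $\ell\ge1$, are disjoint and accumulate
only at the origin. For the $\ell$th grid take
\[
M_2+1=\lceil(M_1+1)^{\alpha_1/\alpha_2}\rceil,\qquad N=\lceil Th_1^{-\alpha_1}\rceil,
\]
with $M_1$ so large that the interior of $\Omega_\ell$ contains an $\ell\times\ell$ block
$Q_\ell$ of nodes. As $\ell\to\infty$, all step-sizes tend to zero and
$\tau h_k^{-\alpha_k}\to1$.

Prescribe $a_k=d_k$ at the nodes of $Q_\ell$, and $a_k=1$ outside the squares.
Interpolating by smooth bumps with disjoint supports inside the squares, we obtain functions
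that are smooth away from the origin and lie between $\min\{1,\min d_k\}$ and
$\max\{1,\max d_k\}$.

\emph{Step 3: an approximate eigenvector.} On the $\ell$th grid let $v=U$ on $Q_\ell$ and
$v=0$ elsewhere. At a node of $Q_\ell$, \eqref{mode} and \eqref{q} give
\[
|(I+\tau L)v|\le o(1)+C(n_1^{-\alpha_1}+n_2^{-\alpha_2}),
\]
where $n_k\ge1$ is the least number of steps in direction $k$ needed to leave $Q_\ell$, and
the $o(1)$ term is uniform. Outside $Q_\ell$, the vector $(I+\tau L)v$ vanishes except on
the $2\ell$ grid lines through $Q_\ell$. On such a line in direction $k$, it is at most
$Cn^{-\alpha_k}$ in modulus at $n$ steps from the block. Thus the sum of the squares of its
entries is $o(\ell^2)+O(\ell)$, while that of $v$ is at least $c\ell^2$. Hence
$\|(I+\tau L)v\|=o(\|v\|)$.

Suppose that a constant $K$ as in the statement exists. Then $\|S^n\|\le K$ for
$0\le n\le N$, and $A^{-1}=(I+S)/2$ has norm at most $K$. Since
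$S-3I=-2A^{-1}(I+\tau L)$, for each fixed $n$ we get
\[
\|S^nv-3^nv\|=\Big\|\sum_{j=0}^{n-1}3^{n-1-j}S^j(S-3I)v\Big\|=o(\|v\|)
\qquad(\ell\to\infty).
\]
As $N\to\infty$, it follows that $K\ge3^n$ for every $n$, a contradiction.
\end{proof}

\begin{remark}
Dissipativity of $-L$ in a uniformly equivalent inner product implies solvability and a
uniform bound on $\|S^n\|$. The set $\mathfrak D$ of such inner products, on which the
two-dimensional analysis of \cite{LLNSV} rests, is therefore empty for these coefficients.
The example also shows that $C(\bar\Omega)$ cannot be replaced by $C(\Omega)$ in the
stability result for continuous coefficients.
\end{remark}

\section{Concluding remarks}

For time-independent coefficients satisfying \eqref{ell}, continuity on the closed box is
enough for stability of the Crank--Nicolson WSGD scheme in every dimension, with a bound on
the time step that does not involve the spatial grid. In two dimensions, both continuity
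and the step bound can be dropped when the two orders are at least $(\sqrt{17}-1)/2$. The
same resolvent estimate gives second-order convergence under \eqref{cons} and
mesh-independent performance of the Toeplitz preconditioner. We have not tried to make the
constants explicit.

For arbitrary coefficients in two dimensions and equal orders $\alpha$, Theorems \ref{main}
and \ref{unstable} decide stability for every $\alpha\in(1,2)$ outside the interval
$(1.455,\,1.562)$. We do not determine the threshold within this interval. Nor do we know
whether Case 2 has an analogue for $m\ge3$, since the proof of \eqref{bern} is
two-dimensional.

\end{document}
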